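# Root-N inference and its threshold for principal components of high-dimensional mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract** Principal components of one subpopulation are studied in a nonparametric mixture with known varying concentrations. The dimension may be proportional to the effective sample size $N$, and the number of subpopulations is arbitrary. The component distributions need only have bounded fourth moments of one-dimensional projections. An explicit noise index $\rho$ is attached to a leading eigenvalue separated from the rest of the spectrum. If $\rho$ stays below 1, this eigenvalue and bounded quadratic forms of its eigenvector are estimated with mean squared error $O(1/N)$. With slightly more than four moments and vanishing leverages, asymptotic normality is proved and confidence intervals are constructed. The constant 1 is exact. For components sharing a Gaussian or bounded scale-mixture background of arbitrary spectrum, and dimension below an explicit multiple of $N$, no estimator of the largest eigenvalue is uniformly consistent where $\rho$ stays above 1.

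**Keywords** Mixture with varying concentrations, principal components, high dimension, phase transition, U-statistic, confidence interval

**2020 MSC** 62H25, 62G20, 62H30

## 1 Introduction

Principal components (PC) are most useful when many variables are observed. If the subjects come from several subpopulations, one wants the PC of each subpopulation. In a mixture with varying concentrations (MVC) the membership of a subject is hidden, its probabilities are known, and the distributions of the subpopulations are unspecified [13].

Sugakova and Maiboroda [18] proved asymptotic normality of the eigenvalues and eigenvectors of a weighted covariance matrix in this model. Their dimension $d$ and number of components $M$ are fixed, and they asked what happens when these grow. When $d$ is proportional to the sample size, their eigenvalue estimator is inconsistent even for a homogeneous Gaussian sample [15].

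Random matrix theory describes this bias and the phase transition behind it [2, 3, 15]. It also provides corrections for linear images of independent variables [1], and an analogous theory for mixed linear models [9]. Recent work treats elliptical laws [20] and laws with concentrated quadratic forms [7, 8]. None of these structures is part of the MVC model. Bias reduction gives another approach, for Gaussian PC [11] and for general functionals under moment assumptions [4, 21]. There the dimension or effective rank is of smaller order than the sample size.

In this paper we show that root-$N$ inference remains possible in proportional dimension under moment assumptions alone. It is enough that the eigenvalue is separated and that its noise index $\rho$ stays below 1. We know of no published result reaching this threshold under such assumptions, even for $M=1$.

We also prove a matching impossibility result for a common background, when $d/N$ is below an explicit constant. For example, let $\Gamma$ be the Gram matrix of the concentrations and let the background be standard Gaussian noise. In that range of dimensions, the largest eigenvalue of the $k$-th component is root-$N$ estimable above

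$$1+\sqrt{d\,(\Gamma^{-1})_{kk}},$$

and is not uniformly consistently estimable below it. So the minimax weights of [13] determine the threshold for all estimators.

Our estimator removes repeated observations from a polynomial of logarithmic degree. This device is used for spectral moments in [12] and for smooth functionals in [4, 21]. Self-avoiding sums reach the threshold for matrices with independent noise entries in [6], and tensor contractions are used for dependent coordinates in [8]. The main new step here is Theorem 1, a variance bound with the correct exponential rate under four moments. The lower bound combines the second moment method for spiked models [16] (see also [14]) with perturbations along a hidden direction [5].

Section 2 introduces the model and the index. Section 3 gives the variance bound. The PC estimators are studied in Section 4 and confidence intervals in Section 5. Exactness of the threshold is proved in Section 6. Section 7 lists the limitations, and the Appendix contains an auxiliary limit theorem.

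## 2 Mixtures with varying concentrations

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent, with

$$\mathrm{Law}(X_j)=\sum_{m=1}^Mp_j^mF_m .$$

The $n\times M$ matrix of concentrations $\mathbf p=(p_j^m)$ is known, and $\Gamma=\mathbf p^T\mathbf p$ is nonsingular. The laws $F_m$ are unknown. All these objects, including $d$ and $M$, may depend on $n$. Expectation under $F_m$ is denoted by $\mathsf E_m$.

Fix a component $k$. Its minimax weights and effective sample size are

$$w=\mathbf p\Gamma^{-1}e_k,\qquad N=|w|^{-2}=1/(\Gamma^{-1})_{kk}.$$

The weights may be negative. They satisfy

$$\sum_jw_j\,\mathrm{Law}(X_j)=F_k. \tag{1}$$

Let $H=\mathbf p\Gamma^{-1}\mathbf p^T$, and let $\Delta_n=\max_jH_{jj}$ be the largest leverage. Since $Hw=w$, we have $Nw_j^2\le\Delta_n$. In the setting of [18], $M$ is fixed and $\Gamma/n$ has a nonsingular limit, so $N$ is of order $n$ and $\Delta_n=O(1/n)$.

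Let $\mu$ and $C$ be the mean and covariance of $F_k$. Denote the eigenvalues of $C$ by $\lambda_1\ge\dots\ge\lambda_d$ and its orthonormal eigenvectors by $v_i$. Fix $l$ and put

$$\lambda=\lambda_l,\quad v=v_l,\quad S=\sum_{i>l}\frac{v_iv_i^T}{\lambda-\lambda_i},\quad \nu=\sum_jw_j^2\,\mathrm{Law}(X_j).$$

Let $\mathcal K$ be the integral operator on $L^2(\nu)$ with kernel $((x-\mu)^TS(y-\mu))^2$. The **noise index** of $\lambda$ is

$$\rho=\|\mathcal K\|=\sup_{\|D\|_F\le1}\sum_jw_j^2\,\mathsf E\big[(X_j-\mu)^TS^{1/2}DS^{1/2}(X_j-\mu)\big]^2. \tag{2}$$

Here $D$ is real symmetric and $\|\cdot\|_F$ is the Frobenius norm. The equality holds because $\mathcal K$ is the product of the map sending $D$ to this quadratic form with its adjoint.

For constants $K\ge1$ and $0<\delta<1/2$ we use the following assumptions.

(i) $d\le KN$, and $\mathsf E_m(u^TX)^4\le K^2$ for all $m$ and all unit vectors $u$.

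(ii) $|\lambda_i-\lambda|\ge\delta$ for $i\ne l$.

(iii) $\rho\le1-\delta$.

The letter $c$ denotes positive constants depending only on $K,\delta,l$, and $c_s$ may also depend on $s$. Under (i) and (ii), each expectation in (2) is at most $cd$, by the Cauchy–Schwarz and Minkowski inequalities. So (iii) is automatic when $d/N$ is small. Section 6 evaluates $\rho$ for a common background.

## 3 Estimation of polynomials in the covariance matrix

Put

$$Z_j=(1,X_j^T)^T,\qquad W_j=Z_jZ_j^T-\mathsf EZ_jZ_j^T,\qquad A=\sum_jw_j\,\mathsf EZ_jZ_j^T .$$

For a complex symmetric matrix $A'$ of order $d+1$ define

$$C(A')=\Sigma'-\mu'\mu'^T,\qquad\text{where } A'=\begin{pmatrix}*&\mu'^T\\ \mu'&\Sigma'\end{pmatrix}.$$

By (1), $C(A)=C$. The estimator of [18] is $C(\sum_jw_jZ_jZ_j^T)$.

Let $\Phi$ be a polynomial in the entries of $A'$. Expand $\Phi(\sum_jt_jw_jZ_jZ_j^T)$ in the variables $t_j$, delete all monomials divisible by some $t_j^2$, and set every $t_j=1$. In terms of directional derivatives, the result is

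$$\widehat\Phi=\prod_{j=1}^n\big(1+w_j\partial_{Z_jZ_j^T}\big)\Phi(0). \tag{3}$$

Its fluctuations will be expressed through **chains**

$$U=\sum\nolimits^*w_{j_1}\cdots w_{j_s}\;u^TW_{j_1}L_1W_{j_2}\cdots L_{s-1}W_{j_s}u'.$$

The star means that the indices are pairwise distinct. The ends $u,u'$ and the links $L_i$ are nonrandom and may be complex.

We identify $\nu$ with its image under $x\mapsto(1,x^T)^T$. By (i) and Minkowski's inequality, $\int|Lx|^4d\nu\le c\|L\|_F^4/N$. Hence

$$\iint|x^TLy|^4\,\nu(dx)\nu(dy)\le c\|L\|_F^4/N^2. \tag{4}$$

Let $\varrho(L)$ be the norm of the operator on $L^2(\nu)$ with kernel $|x^TLy|^2$. Put $Q=(-\mu,I)$.

**Lemma 1.** Assume (i). Then $\varrho^{1/2}$ is a seminorm, and $\varrho(L)\le c\|L\|_F^2/N\le c\|L\|^2$. If (ii) also holds and $|m_i|\le t/(\lambda-\lambda_i)$ for $i>l$, then

$$\varrho\Big(Q^T\sum_{i>l}m_iv_iv_i^TQ\Big)\le t^2\rho .$$

**Proof.** The number $\varrho(L)$ is the supremum of $\iint f(x)f'(y)|x^TLy|^2\,d\nu\,d\nu$ over nonnegative unit functions $f,f'\in L^2(\nu)$. Together with (4), this gives the first two claims.

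For the last one put $f_{ab}=\int f(x)(v_a^TQx)(v_b^TQx)\,d\nu$, and define $f'_{ab}$ in the same way. The double integral equals $\sum_{a,b>l}m_a\bar m_bf_{ab}f'_{ab}$. By the Cauchy–Schwarz inequality it is at most $t^2\langle f,\mathcal Kf\rangle^{1/2}\langle f',\mathcal Kf'\rangle^{1/2}$. □

The kernel of the chain $U$ is

$$h(x_1,\dots,x_s)=(u^Tx_1)(x_1^TL_1x_2)\cdots(x_{s-1}^TL_{s-1}x_s)(x_s^Tu').$$

Let $h^\pi$ denote $h$ with its arguments permuted by $\pi$. Terms of $U$ with different index sets are orthogonal, and centering in each argument is a contraction in $L^2$. Therefore, with norms and inner products in $L^2(\nu^{\otimes s})$,

$$\mathsf E|U|^2\le\frac1{s!}\Big\|\sum_\pi h^\pi\Big\|^2=\sum_\pi\langle h,h^\pi\rangle\le s!\,\|h\|^2. \tag{5}$$

Integration of $|h|^2$ one variable at a time gives

$$\|h\|^2\le\frac cN|u|^2|u'|^2\prod_i\varrho(L_i). \tag{6}$$

The next theorem replaces the factorial in (5) by a power of $s$.

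**Theorem 1.** Assume (i), and let $1/2\le r<1$. Suppose that $s\le c_0\log N$, that the ends and links of $U$ have norms at most $c_0$, and that $\varrho(L_i)\le r$ for all $i$ with at most one exception. Then, for $N\ge c$,

$$\mathsf E|U|^2\le c\,s^{16}r^s/N,$$

where $c$ depends only on $K$ and $c_0$.

**Proof.** Regard $h$ and $h^\pi$ as two paths through the same $s$ variables. Let $b$ be the number of edges of the first path that are not edges of the second. Deleting them leaves $b+1$ blocks. The second path is obtained by rearranging these blocks and reversing some of them. So the number of permutations with a given $b$ is at most

$$\binom{s-1}{b}(b+1)!\,2^{b+1}\le2(4s)^b .$$

By (6), $|\langle h,h^\pi\rangle|\le cr^s/N$. We shall also prove that

$$|\langle h,h^\pi\rangle|\le c^{b+1}r^sN^{-b/8}. \tag{7}$$

The theorem then follows from (5), using the first bound for $b\le16$ and (7) for $b>16$.

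*Step 1. Tensors of the blocks.* A common edge contributes a kernel $(x^TLy)\overline{(x^TL'y)}$, where $L,L'$ are links or their transposes. Its operator norm is at most $(\varrho(L)\varrho(L'))^{1/2}$. By (4) its Hilbert–Schmidt norm is at most $c$.

For a block with distinct end variables $x,y$, let $\Xi$ be the composition of these operators along the block. Put

$$T=\iint\Xi(x,y)\;x\otimes x\otimes y\otimes y\;\nu(dx)\nu(dy),\qquad\alpha_T=\|\Xi\|_{HS}.$$

For a block of one variable put $T=\int x^{\otimes4}d\nu$, $\Xi=I$ and $\alpha_T=1$.

In each longer block, bound one factor of $\Xi$ in the Hilbert–Schmidt norm and the others in the operator norm. At most two common edges involve the exceptional link, and $r\ge1/2$. Thus

$$\prod_T\alpha_T\le c^{b+1}r^s. \tag{8}$$

The number $\langle h,h^\pi\rangle$ is the complete contraction of these tensors with four end vectors and $2b$ links. Each of these links joins two different blocks.

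*Step 2. Norms of a tensor.* We claim the following.

(a) $\|T\|_F\le c\alpha_T$.

(b) As a matrix with one index against the other three, $T$ has operator norm at most $c\alpha_TN^{-1/4}$.

(c) Let the block have two distinct ends. As a matrix with one $x$-index and one $y$-index against the other two, $T$ has operator norm at most $c\alpha_T/N$.

Define operators into $L^2(\nu)$ by $\mathcal JD=x^TDx$ and, for a unit vector $a$, by $\mathcal J_aa'=(a^Tx)(a'^Tx)$. Their Schatten norms of order four satisfy

$$\|\mathcal J\|_{S_4}^4=\iint(x^Ty)^4\,d\nu\,d\nu\le c,\qquad \|\mathcal J_a\|_{S_4}^4\le(d+1)\|\mathcal J_a\|^4\le c/N .$$

We have $T=\mathcal J^T\Xi\mathcal J$. Contracting one index with $a$ replaces one factor $\mathcal J$ by $\mathcal J_a$. Hölder's inequality for Schatten norms gives (a) and (b). Claim (c) follows from (4), because

$$\Big|\iint\Xi(x,y)(x^TDy)(x^TD'y)\,d\nu\,d\nu\Big|\le c\,\alpha_T\|D\|_F\|D'\|_F/N .$$

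*Step 3. Contraction.* Group consecutive blocks of the first path into $\lfloor(b+1)/2\rfloor\ge b/2$ disjoint pairs. The blocks of a pair are joined by one link of $h$ and by at most one link of $h^\pi$. Contract their tensors $T,T'$ along these links.

If there is one link, apply (b) to one tensor and (a) to the other. If there are two, they cannot join the same two variables, since that would make a common edge. So in one of the blocks they are attached to distinct ends. Apply (c) to that block and (a) to the other. In both cases the result has Frobenius norm at most $c\alpha_T\alpha_{T'}N^{-1/4}$.

Every remaining link joins two different tensors. Contraction of two tensors along all their common indices is submultiplicative in the Frobenius norm. So the complete contraction is at most $c^{b+1}$ times the product of the remaining Frobenius norms. With (8), this proves (7). □

## 4 Principal components for mixtures

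We estimate parameters of the form

$$\theta=g(\lambda)\,v^TBv,$$

where $g(z)=1$ or $g(z)=z$, and $B$ is a given real symmetric matrix with $\|B\|\le1$. These include the eigenvalue, products of two coordinates of $v$, and the total squared loading of any group of variables.

The estimator uses $K,\delta,l$ as tuning constants. Put

$$\varepsilon=\frac{\delta^2}{32(l+1)},\qquad \mathcal D_\pm=\{z\in\mathbb C:\ |z|\le3K,\ \pm\mathrm{Re}\,z\ge\varepsilon\}.$$

By the Bernstein–Walsh theorem ([17], Section 6.3), a function holomorphic near a compact set with connected complement is uniformly approximated on it by polynomials at a geometric rate. So for $N\ge2$ we can fix a real polynomial $q$ of degree at most $c\log N$ with

$$|q|\le N^{-3}\ \text{on }\mathcal D_-,\qquad|q-1|\le N^{-3}\ \text{on }\mathcal D_+ .$$

For $a$ in the grid $\varepsilon\mathbb Z\cap[-1,K+1]$, let $\hat\theta_a$ be the statistic (3) for

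$$\Phi_a(A')=\mathrm{tr}\big[B\,g(C(A'))\,q(C(A')-aI)\big].$$

It is aimed at $\theta_a=\sum_{\lambda_i>a}g(\lambda_i)v_i^TBv_i$. Let $\hat n_a$ be the same statistic for $g=1$ and $B=I$, which estimates the number of eigenvalues above $a$.

Let $a_-$ be the $(4l+1)$-th largest grid point with $\hat n_a>l-1/2$, and put $a_+=a_-+(4l+5)\varepsilon$. The estimator is

$$\hat\theta=\hat\theta_{a_-}-\hat\theta_{a_+},$$

truncated to $[-2K,2K]$. If any step is undefined, set $\hat\theta=0$.

Call a grid point $a$ *regular* if $a\ge\lambda-(4l+3)\varepsilon$ and $|a-\lambda_i|\ge2\varepsilon$ for all $i$. For a regular $a$, let $\gamma_\pm$ be the boundary of $a+\mathcal D_\pm$, and put

$$\Theta_a(A')=\frac1{2\pi\mathrm i}\oint_{\gamma_+}g(z)\,\mathrm{tr}\big[B(zI-C(A'))^{-1}\big]dz .$$

For a set $J$ of indices write $w_J=\prod_{j\in J}w_j$ and $\partial_J=\prod_{j\in J}\partial_{W_j}$. For a holomorphic function $\Psi$ define

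$$V_s(\Psi,A')=\sum_{|J|=s}w_J\,\partial_J\Psi(A').$$

Fix an integer $\bar s$ with $\max(\deg\Phi_a,\log N)\le\bar s\le c\log N$. The $L^2$ norm of a random variable is denoted by $\|\cdot\|_2$.

**Lemma 2.** Assume (i)–(iii), and put $r=1-\delta/2$. For regular $a$, $N\ge c$ and $1\le s\le\bar s$,

$$\|V_s(\Theta_a,A)\|_2^2\le\frac{c\,s^{18}r^s}N,\qquad \Big\|\hat\theta_a-\theta_a-\sum_{s=1}^{\bar s}V_s(\Theta_a,A)\Big\|_2\le cN^{-7/12}.$$

**Proof.** We omit the subscript $a$ from $\Phi$ and $\Theta$.

*Step 1. Resolvents.* Put $Q'=(-\mu',I)$, $\tilde I=\mathrm{diag}(0,I)$ and $\tilde B=\mathrm{diag}(0,B)$. Let $A''$ be $A'$ with its corner entry replaced by 1, and let $e_0$ be the first coordinate vector. Block inversion gives

$$G(z):=(z\tilde I-A'')^{-1}=Q'^T(zI-C(A'))^{-1}Q'-e_0e_0^T .$$

The corner entry of $W_j$ is zero, so $\partial_{W_j}G=GW_jG$. Hence

$$V_s(\mathrm{tr}\,\tilde BG,A')=\sum\nolimits^*w_{j_1}\cdots w_{j_s}\,\mathrm{tr}\big[\tilde BGW_{j_1}G\cdots W_{j_s}G\big]. \tag{9}$$

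The spectrum of $C$ lies in $[0,K]$. It is enclosed by $\gamma_-\cup\gamma_+$ and is at distance at least $\varepsilon$ from these contours. On them we also have

$$|z-\lambda_i|\ge(1-\delta/8)(\lambda-\lambda_i),\qquad i>l. \tag{10}$$

Indeed, $\mathrm{Re}\,z\ge\lambda-\delta^2/8$ on the vertical sides, and $|z-\lambda_i|\ge K$ on the arcs.

Let $\|A'-A\|\le\varepsilon_0$ for a small constant $\varepsilon_0$. By the Neumann series, the spectrum of $C(A')$ remains enclosed, and on the contours $G$ is bounded and Lipschitz in $A'$. The Riesz projector $P'$ of $C(A')$ for $\gamma_+$ has constant rank, at most $l$. Put

$$G_+=Q'^TP'(zI-C(A'))^{-1}Q',\qquad G_-=G-G_+ .$$

Then $G_+$ has rank at most $l$, and $G_-$ is holomorphic inside $\gamma_+$.

At $A'=A$, both $G$ and $G_-$ differ from $Q^T\sum_{i>l}(z-\lambda_i)^{-1}v_iv_i^TQ$ by a bounded matrix of rank at most $l+1$. Also $(1-\delta)(1-\delta/8)^{-2}\le1-3\delta/4$. By Lemma 1 and (10), $\varrho(G)^{1/2}$ and $\varrho(G_-)^{1/2}$ are therefore at most $(1-3\delta/4)^{1/2}+cN^{-1/2}+c\varepsilon_0$ throughout the ball. For small $\varepsilon_0$ and large $N$ we obtain, on both contours,

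$$\varrho(G)\le r,\qquad\varrho(G_-)\le r .$$

*Step 2. Bounds near $A$.* If every $G$ in (9) is replaced by $G_-$, the integral against $g$ over $\gamma_+$ vanishes. Subtract this expression from (9) and telescope. This gives $s+1$ terms, each containing a factor $G_+$.

Write that factor as a sum of at most $l$ bounded matrices of rank one, and open the trace there. We obtain at most $l(s+1)$ chains. Their links are $G$ or $G_-$, except possibly for one link $G\tilde BG_-$. Theorem 1 gives

$$\|V_s(\Theta,A')\|_2\le c\,s^9r^{s/2}N^{-1/2},\qquad\|A'-A\|\le\varepsilon_0. \tag{11}$$

This proves the first claim.

Expression (9) is also a sum of $d+1$ chains with links $G$. The difference $\Phi-\Theta$ is an integral of $\mathrm{tr}\,\tilde BG$ over $\gamma_-\cup\gamma_+$ against a function bounded by $cN^{-3}$. On the same ball, therefore,

$$|\Phi-\Theta|\le cN^{-2},\qquad\|V_s(\Phi-\Theta,A')\|_2\le c\,s^8r^{s/2}N^{-2}. \tag{12}$$

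*Step 3. A bound for all $A'$.* On the circle $|z|=2(1+\|A'\|)^2$ we have $\|G\|\le2$. Cauchy's estimates on a disc inside $\mathcal D_-$ give $|q(z)|\le(c+c|z|)^{\deg q}$. Represent $\Phi$ by an integral over this circle and use (5), (6) and (9). This yields

$$\|V_s(\Phi,A')\|_2\le\big(N(1+\|A'\|)\big)^{c\log N},\qquad0\le s\le\bar s. \tag{13}$$

*Step 4. Expansion of the estimator.* Let $R=N^{1/12}$. Take $\zeta_j=Re^{\mathrm i\phi_j}$, independent of each other and of the sample, where $\phi_j$ has density $(1+2R^{-1}\cos\phi)/(2\pi)$. Put $\omega_j=(1+2R^{-1}\cos\phi_j)^{-1}$ and $\omega_J=\prod_{j\in J}\omega_j$. For every polynomial $f$,

$$\mathsf Ef(\zeta_j)=f(0)+f'(0),\qquad\mathsf E\,\omega_jf(\zeta_j)=f(0).$$

Substitute $Z_jZ_j^T=\mathsf EZ_jZ_j^T+W_j$ in (3) and expand the product. These two identities give

$$\widehat\Phi=\sum_{s=0}^{\bar s}\mathsf E_\zeta\sum_{|J|=s}\omega_Jw_J\,\partial_J\Phi(A_\zeta),\qquad A_\zeta=\sum_j\zeta_jw_j\,\mathsf EZ_jZ_j^T. \tag{14}$$

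Here $\mathsf EA_\zeta=A$ and $|\omega_J-1|\le cs/R$.

The matrix Hoeffding inequality [19] states that independent centered symmetric matrices $Y_j$ of order $d+1$, with $\|Y_j\|\le y_j$, satisfy

$$\mathsf P\Big\{\Big\|\sum Y_j\Big\|>t\Big\}\le2(d+1)\exp\Big(-\frac{t^2}{8\sum y_j^2}\Big).$$

Applied to real and imaginary parts, it gives

$$\mathsf P\{\|A_\zeta-A\|>t\}\le cN\exp(-N^{5/6}t^2/c).$$

By (13), the event $\|A_\zeta-A\|>N^{-1/3}$ contributes less than any power of $1/N$ to (14) in $L^2$.

Outside this event, compare the inner sum of order $s\ge1$ with $V_s(\Theta,A)$. First remove $\omega_J$, using the orthogonality of different sets $J$. Next replace $\Phi$ by $\Theta$, using (12). Finally replace $A_\zeta$ by $A$, using (11) and the Schwarz lemma for the holomorphic map $A'\mapsto V_s(\Theta,A')\in L^2$. The total error is at most

$$c\,(s/R+N^{-1/3})\,s^9r^{s/2}N^{-1/2}.$$

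Its sum over $s$ is at most $cN^{-7/12}$.

For $s=0$, note that $\Theta(A')=\mathrm{tr}[Bg(C(A'))P']$ is holomorphic and bounded on the ball, and that $\Theta(A)=\theta_a$. The linear term of its Taylor expansion at $A$ has mean zero. Hence $|\mathsf E\Phi(A_\zeta)-\theta_a|\le cN^{-2/3}$. □

**Theorem 2.** Under assumptions (i)–(iii),

$$\mathsf E(\hat\theta-\theta)^2\le c/N .$$

**Proof.** Because of the truncation we may assume that $N$ is large. The grid has at most $c$ points. By Lemma 2, $\hat\theta_a$ and $\hat n_a$ have mean squared errors at most $c/N$ at every regular point. So, outside an event of probability $c/N$, all regular $\hat n_a$ have errors less than $1/2$.

In that case a point $a>\lambda-2\varepsilon$ can satisfy $\hat n_a>l-1/2$ only if it is within distance less than $2\varepsilon$ of one of $\lambda_1,\dots,\lambda_l$. There are at most $4l$ such points. On the other hand, all $4l+1$ grid points of the interval $(\lambda-(4l+3)\varepsilon,\ \lambda-2\varepsilon]$ are regular and satisfy this inequality.

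Thus $a_-$ lies in this interval, and $a_+\in(\lambda+2\varepsilon,\ \lambda+(4l+3)\varepsilon]$. Both points are regular, and $\theta_{a_-}-\theta_{a_+}=\theta$. The error is then at most twice the largest error of a regular $\hat\theta_a$. On the exceptional event it is at most $3K$. □

For asymptotic normality we need two more assumptions.

(iv) $\mathsf E_m|u^TX|^{4+\delta}\le K^3$ for all $m$ and all unit vectors $u$.

(v) $N\to\infty$ and $\Delta_n\to0$.

Let $V_s$ be the residue at $z=\lambda$ of $g(z)$ times (9), taken at $A'=A$. Put

$$\sigma_n^2=N\sum_{s=1}^{\bar s}\mathsf EV_s^2 .$$

**Theorem 3.** Assume (i)–(v). Then $\sigma_n$ is bounded. If $\liminf\sigma_n>0$, then

$$\sqrt N(\hat\theta-\theta)/\sigma_n\xrightarrow{\mathrm W}\mathcal N(0,1).$$

For the eigenvalue ($g(z)=z$, $B=I$), with $\xi(x)=v^T(x-\mu)$,

$$\sigma_n^2=N\sum_jw_j^2\,\mathrm{Var}\,\xi^2(X_j)+2N\big\langle\xi^2,\mathcal K(I-\mathcal K)^{-1}\xi^2\big\rangle_{L^2(\nu)}+o(1). \tag{15}$$

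**Proof.** For every pair $a_-,a_+$ located as in the preceding proof, $V_s(\Theta_{a_-},A)-V_s(\Theta_{a_+},A)=V_s$. By Lemma 2,

$$\hat\theta-\theta=\sum_{s=1}^{\bar s}V_s+o_P(N^{-1/2}),\qquad N\,\mathsf EV_s^2\le c\,s^{18}r^s. \tag{16}$$

The variables $V_s$ are uncorrelated. Near $\lambda$,

$$G(z)=\frac{\tilde v\tilde v^T}{z-\lambda}+\sum_{i\ge0}G_i(z-\lambda)^i,\qquad\tilde v=Q^Tv,$$

where the $G_i$ are real and $\|G_i\|\le c^{i+1}$. Every term of the residue contains a factor $\tilde v\tilde v^T$, at which the trace can be opened. So for fixed $s$, $V_s$ is a sum of a bounded number of chains with real bounded ends and links.

By Lemma 3 of the Appendix, finitely many of the $\sqrt NV_s$ are jointly asymptotically normal along any subsequence on which their variances converge. The tails of the sum in (16) are uniformly small. This proves the convergence.

For the eigenvalue, use $G\tilde IG=-dG/dz$, cyclic symmetry and integration by parts to get

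$$V_s=\frac1s\,\mathrm{Res}_{z=\lambda}\sum\nolimits^*w_{j_1}\cdots w_{j_s}\,\mathrm{tr}[GW_{j_1}\cdots GW_{j_s}].$$

The terms with exactly one pole factor give the chain with both ends $\tilde v$ and all links $G_0$. Every other term has a link $\tilde v\tilde v^T$.

By (5), (6) and Lemma 1, a chain of fixed length with a link of bounded Frobenius norm has variance $O(N^{-2})$. So the other terms are negligible, and $G_0$ may be replaced by $Q^TSQ$. The case $s=1$ gives the first term of (15). For $s\ge2$ the kernel is invariant under reversal, and Lemma 3 gives

$$N\,\mathsf EV_s^2=2N\langle\xi^2,\mathcal K^{s-1}\xi^2\rangle+o(1).$$

Summation over $s$ proves (15). □

**Remark.** The first term of (15) is the variance found in [18], and the second is the contribution of the dimension. The proof gives joint convergence for finitely many pairs $(g,B)$. Suppose the sign of $v$ is fixed by $u_0^Tv\ge\delta$ for a known unit vector $u_0$. Then, for a unit vector $u$, the loading $u^Tv$ is a smooth function of $(u^Tv)(u_0^Tv)$ and $(u_0^Tv)^2$, so the delta method applies to it.

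## 5 Confidence intervals

The variance can be assessed by recomputing the estimator with other weights satisfying (1). Let $\chi_j$ be independent symmetric random signs, and put

$$w^*=w+t(I-H)(\chi_1w_1,\dots,\chi_nw_n)^T,\qquad0<t\le\delta/3 .$$

Compute $\hat\theta^*_1,\dots,\hat\theta^*_b$ from $b$ independent draws of $w^*$, keeping the same polynomial and grid. Put

$$\hat S_t^2=\frac1{bt^2}\sum_{i=1}^b(\hat\theta_i^*-\hat\theta)^2 .$$

**Theorem 4.** Assume (i)–(v), $\rho\le1-2\delta$ and $\liminf\sigma_n>0$.

(a) Fix $t$ and $b$, and let $x_\alpha$ be the quantile of level $1-\alpha/2$ of Student's law with $b$ degrees of freedom. The interval $\hat\theta\pm x_\alpha\hat S_t$ has length $O_P(N^{-1/2})$ and asymptotic coverage at least $1-\alpha$. If $d=o(N)$, the coverage tends to $1-\alpha$.

(b) There is an estimator $\hat\sigma^2$, built from such replicates and tuned by $K,\delta,l,N,\Delta_n$ only, with $\hat\sigma^2-\sigma_n^2\to0$ in probability. Hence the normal interval based on it has asymptotically exact coverage.

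**Proof.** The weights $w^*$ satisfy (1) and $|w^*|^2\le2/N$. Put $w_j'=w_j(1+t\chi_j)$. Then $N\,\mathsf E|w^*-w'|^2\le\Delta_n$. By (2), the index $\rho^*$ of the new weights satisfies

$$\sqrt{\rho^*}\le(1+t)\sqrt\rho+c\sqrt N\,|w^*-w'| .$$

So $\rho^*\le1-\delta$ with probability tending to one. These are the only properties of the weights used to derive (16). Thus (16) holds for each replicate, conditionally on the signs.

For fixed $s$, the coefficient of $w_J$ in $V_s$ has second moment at most $c_sN^{s-1}$. To see this, apply the Cauchy–Schwarz inequality to the odd and even factors of a chain kernel. Also

$$\sum_{|J|=s}(w_J^*-w'_J)^2\le c_sN^{1-s}|w^*-w'|^2 .$$

Therefore $w^*$ can be replaced by $w'$ in $V_s$, with error $o_P(N^{-1/2})$.

Pass to a subsequence on which $N\,\mathsf EV_s^2\to f_s$ for every $s$, and put $f(y)=\sum_sf_sy^s$. By (16) this series converges for $|y|<1/r$. Multipliers $m_j$ and $m_j'$ in two copies of $V_s$ multiply their covariance by $(\mathsf Em_1m_1')^s$.

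By Lemma 3 and (16), the variables $\sqrt N(\hat\theta-\theta)$ and $\sqrt N(\hat\theta_i^*-\theta)$ therefore have a joint normal limit. Each replicate has limiting variance $f(1+t^2)$, and all other entries of the covariance matrix equal $f(1)$. Hence the limits of

$$\sqrt N(\hat\theta-\theta),\quad\sqrt N(\hat\theta^*_1-\hat\theta),\ \dots,\ \sqrt N(\hat\theta^*_b-\hat\theta)$$

are independent. The first has variance $f(1)$, and the others have variance $f(1+t^2)-f(1)\ge t^2f(1)$. If $d=o(N)$, then (5), (6) and Lemma 1 give $f_s=0$ for $s\ge2$, and equality holds. This proves (a).

For (b), put $y_0=1+\delta/4$, so that $f(y_0)\le c$. Consider the sequences

$$\big(y_0^{-s}((1+t^2)^s-1)\big)_{s\ge1},\qquad0<t\le\delta/3 .$$

Their span is dense in the space of sequences tending to zero. Indeed, a summable sequence annihilating them defines a power series that is constant on an interval, so the sequence is zero. Thus for every $\eta>0$ there are finitely many $t_i$ and real $a_i$ such that

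$$\Big|\sum_ia_i\big((1+t_i^2)^s-1\big)-1\Big|\le\eta y_0^s\qquad\text{for all }s\ge1 .$$

For $b$ large enough, depending only on $\eta$ and the constants, it follows that

$$\limsup\ \mathsf P\Big\{\Big|N\sum_ia_it_i^2\hat S_{t_i}^2-\sigma_n^2\Big|>c\eta\Big\}<\eta .$$

This did not use the lower bound on $\sigma_n$, and it holds along every sequence of models satisfying the other assumptions. So the probability is less than $\eta$, uniformly over the models, once $\min(N,1/\Delta_n)$ exceeds a number depending on $\eta,K,\delta,l$. Letting $\eta$ decrease slowly enough and taking the positive part gives $\hat\sigma^2$. □

## 6 Exactness of the threshold

Let $l=1$. A *background* consists of a covariance matrix $C_0$, with eigenvalues $\lambda_1^0\ge\dots\ge\lambda_d^0$, and a fixed law of a scale $\tau\ge0$ with $\mathsf E\tau=1$ and $\mathsf E\tau^2=\varkappa<\infty$. We say that the components share this background if, under every $F_m$, the vector $X$ can be coupled with $\tau$ so that

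$$\mathsf E_m\big(X^TDX-\tau\,\mathrm{tr}\,C_0D\big)^2\le\sqrt N\,\|D\|_F^2\quad\text{for all real symmetric }D. \tag{17}$$

For large $N$ this covers the laws of $\mu_m+\sqrt\tau\,C_m^{1/2}Y$, where $Y$ is independent of $\tau$ and has independent standardized coordinates with bounded fourth moments. It suffices that $|\mu_m|$, $\|C_m\|$, $\|C_0\|$ and the ranks of $C_m-C_0$ are bounded.

Define

$$\rho_0(\lambda)=\frac\varkappa N\sum_{i=1}^d\Big(\frac{\lambda_i^0}{\lambda-\lambda_i^0}\Big)^2,\qquad\beta_m=\frac{(\Gamma^{-1})_{mk}}{(\Gamma^{-1})_{kk}},\qquad\beta=\max_m|\beta_m| .$$

For $M=1$ and $\varkappa=1$, the inequality $\rho_0<1$ is the separation condition of [2]. For $C_0=I$ it reads $\lambda>1+\sqrt{\varkappa d/N}$.

Fix a compact interval $\Lambda$ of length $|\Lambda|>0$ with $\min\Lambda\ge\lambda_1^0+\delta$. Let $\mathcal M(\Lambda)$ be the class of all $(F_1,\dots,F_M)$ satisfying (i), (ii), (17) and $\lambda\in\Lambda$.

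**Theorem 5.** Let $N\to\infty$. Then $\rho=\rho_0(\lambda)+o(1)$ uniformly over $\mathcal M(\Lambda)$. Moreover, the following holds for every fixed $\eta>0$.

(a) If $\rho_0\le1-\eta$ on $\Lambda$, then $\lambda$ can be estimated with mean squared error $O(1/N)$, uniformly over $\mathcal M(\Lambda)$.

(b) Let $\rho_0\ge1+\eta$ on $\Lambda$. Assume that $\tau\le\bar\tau$ for a constant $\bar\tau$, that $K^2\ge6\varkappa(\lambda_1^0)^2$, and that

$$5\beta^2\bar\tau^2d\le\varkappa N. \tag{18}$$

Then for large $N$, every estimator $\tilde\lambda$ and every $e>0$,

$$\inf_{\mathcal M(\Lambda)}\mathsf P\{|\tilde\lambda-\lambda|\le e\}\le\Big(\frac{2e(1+2/\eta)}{|\Lambda|}\Big)^{1/2}.$$

In particular, no estimator is uniformly consistent.

**Proof.** *The index.* In (2), removing $\mu$ changes each quadratic form by $O(1)$ in $L^2$. By (17), therefore,

$$\sqrt\rho=\sqrt{\varkappa/N}\,\|S^{1/2}C_0S^{1/2}\|_F+O(N^{-1/4}).$$

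Jensen's inequality in (17) gives $\|C-C_0\|_F=O(N^{1/4})$. So $C_0$ may be replaced by $C$ here, and

$$\rho=\frac\varkappa N\sum_{i>1}\frac{\lambda_i^2}{(\lambda-\lambda_i)^2}+o(1).$$

The Hoffman–Wielandt inequality gives $\sum_i(\lambda_i-\lambda_i^0)^2=O(\sqrt N)$. The function $y/(\lambda-y)$ is Lipschitz on $[0,\lambda-\delta]$. This proves the first claim. Part (a) follows from Theorem 2, applied with a smaller $\delta$.

*The alternatives.* For (b), take $C_0$ diagonal. Under the reference law let $X=\sqrt\tau\,C_0^{1/2}Y$, where $Y\sim\mathcal N(0,I)$ is independent of $\tau$. We allow the estimator to observe the pairs $(\tau_j,Y_j)$.

Let $\varphi$ and $\varphi_*$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1-1/\sqrt5)$, and put $\psi=1-\varphi_*/\varphi$. This function is even and $|\psi|\le1$. For standard normal $y,y'$ with correlation $t$, Gaussian integration gives

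$$\mathsf E\psi(y)=0,\qquad\mathsf Ey^2\psi(y)=1/\sqrt5,\qquad\mathsf E\psi(y)\psi(y')=(1-t^2/5)^{-1/2}-1 .$$

Let $\mathcal I(t)=\sum_{i\ge1}t^{2i}/(2i(2i-1))$, which is the Legendre transform of $\log\cosh$ on $[-1,1]$. Then

$$(1-t^2/5)^{-1/2}-1\le\mathcal I(t)/5. \tag{19}$$

Indeed, the coefficients of $t^2$ agree. On passing from $t^{2i}$ to $t^{2i+2}$, the ratio of the left coefficient to the right one is multiplied by $(2i+1)^2/(10i(2i-1))<1$.

Fix $\lambda\in\Lambda$ and put

$$z_i=\frac{\lambda_i^0}{\lambda-\lambda_i^0},\qquad\pi_i=\frac{z_i}{\sum_az_a},\qquad\vartheta=\frac{\sum_iz_i}{\sum_iz_i^2},\qquad d_*=\frac1{\sum_i\pi_i^2}.$$

Let $u$ be a unit vector with coordinates $\pm\sqrt{\pi_i}$. In the $m$-th component, give $(\tau,Y)$ the density

$$1+\sqrt5\,\beta_m\vartheta\varkappa^{-1}\tau\,\psi(u^TY)$$

with respect to the reference law. Since $\vartheta^2\le d/\sum z_i^2\le\varkappa d/N$, condition (18) puts this density in $[0,2]$. The law of $\tau$ is unchanged. Hence (i) holds, and the left side of (17) is at most $4\varkappa(\lambda_1^0)^2\|D\|_F^2$.

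The components have mean zero and covariances

$$C_0+\beta_m\vartheta\,C_0^{1/2}uu^TC_0^{1/2}.$$

Since $\beta_k=1$ and $\vartheta\sum\pi_iz_i=1$, the number $\lambda$ is an eigenvalue of the $k$-th covariance. By interlacing, its other eigenvalues are at most $\lambda_1^0$. So these models belong to $\mathcal M(\Lambda)$ for large $N$.

*The likelihood ratio.* The choice of $\beta_m$ gives $\sum_mp_j^m\beta_m=Nw_j$. Thus the likelihood ratio of the sample is

$$\prod_j\big(1+\sqrt5\,Nw_j\vartheta\varkappa^{-1}\tau_j\psi(u^TY_j)\big).$$

Let $\mathcal L_\lambda$ be its average over independent symmetric signs in $u$. Take an independent copy $u'$ and put $t=u^Tu'$. Write $\mathsf P_0$ and $\mathsf E_0$ for the reference law of the sample. By (19),

$$\mathsf E_0\mathcal L_\lambda^2\le\mathsf E\prod_j\big(1+N^2w_j^2\vartheta^2\varkappa^{-1}\mathcal I(t)\big)\le\mathsf E\exp\Big(\frac{d_*\mathcal I(t)}{\rho_0(\lambda)}\Big).$$

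The function $x^{-1}\log\cosh x=\int_0^1\tanh(xy)\,dy$ is concave for $x\ge0$. Jensen's inequality with weights $\pi_i$ gives

$$\log\mathsf Ee^{xt}=\sum_i\log\cosh(x\pi_i)\le d_*\log\cosh(x/d_*).$$

By Chernoff's bound, $\mathsf P\{d_*\mathcal I(t)>y\}\le2\exp(-y)$. Integrating this tail, we obtain

$$\mathsf E_0\mathcal L_\lambda^2\le1+\frac2{\rho_0(\lambda)-1}\le1+\frac2\eta .$$

Finally, $\int_\Lambda\mathsf P_0\{|\tilde\lambda-\lambda|\le e\}\,d\lambda\le2e$. So for some $\lambda\in\Lambda$ the integrand is at most $2e/|\Lambda|$. By the Cauchy–Schwarz inequality, the probability of the same event averaged over $u$ satisfies the stated bound. Hence so does its probability for some $u$. □

In the setting of [18] the number $\beta$ is bounded. Take $C_0=I$, $\tau=1$ and $d/N$ tending to a small positive constant. Theorem 5 then shows that, for every such design, the bound in (iii) cannot be replaced by any constant greater than 1.

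## 7 Discussion

Nonparametric inference on the principal components of a subpopulation remains possible when the dimension is proportional to the effective sample size. Under (i) and (ii), a noise index bounded below 1 is sufficient for the root-$N$ rate, and the constant 1 cannot be improved. Several matters are not settled here.

1. The lower bound needs a common background and restriction (18), which keeps the perturbed densities nonnegative. For larger $d/N$, or for components that can be told apart from the observations themselves, (iii) remains sufficient, but we do not claim that it is necessary. The case $\rho\to1$ is open.

2. The estimator needs bounds $K$ and $\delta$. We do not construct a test of assumptions (ii) and (iii). The tuning in Theorem 4(b) is not explicit, whereas the interval in part (a) is.

3. The first multiplier identity in Lemma 2, with $R=2$, gives $\widehat\Phi=\mathsf E_\zeta\Phi(\sum_j\zeta_jw_jZ_jZ_j^T)$. If $\|\sum_j|w_j|Z_jZ_j^T\|$ is bounded, the integrand is bounded by a power of $N$, so polynomially many Monte Carlo draws suffice. That power may be large, and finite-sample performance has not been examined.

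## A Appendix

**Lemma 3.** Assume (i), (iv) and (v). Consider finitely many chains $U_i$ of fixed lengths, with real bounded ends and links. In $U_i$, replace $w_j$ by $w_jm_{ij}$. Here the vectors $(m_{ij})_i$, $j=1,\dots,n$, are i.i.d. with a fixed bounded law and are independent of the sample.

Along any subsequence on which the covariances of the $\sqrt NU_i$ converge, these variables converge jointly to the centered normal law with the limiting covariances. For a chain of length $s\ge2$ without multipliers,

$$N\,\mathsf EU^2=N\big(\|h\|^2+\langle h,h^{\mathrm{rev}}\rangle\big)+o(1),$$

where $h^{\mathrm{rev}}$ is the kernel with its arguments reversed.

**Proof.** We use Finner's inequality [10]. On a product probability space, if each variable occurs in at most $m$ of the functions $f_i$, then $\int\prod|f_i|\le\prod\|f_i\|_{L^m}$.

*Normalization.* Put $a_j=\sqrt Nw_j$. Work with the probability measure $\bar\nu=\sum_ja_j^2\,\delta_j\otimes\mathrm{Law}(Z_j)$ on pairs of an index and a vector. Let $\Pi$ center each argument conditionally on its index, and put $\bar h=N^{-(s-1)/2}h$. For a chain with multipliers $m_j$,

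$$\sqrt NU=\sum\nolimits^*\prod_{i=1}^s(a_{j_i}m_{j_i})\;(\Pi\bar h)\big((j_1,Z_{j_1}),\dots,(j_s,Z_{j_s})\big).$$

The kernel $\bar h$ is a product of two end factors and $s-1$ edge factors $x^TLy/\sqrt N$. By (iv), all these factors are bounded in $L^{4+\delta}$. So $\bar h$ is bounded in $L^{2+\delta/2}$. Since the matrix $\int xx^Td\bar\nu$ has bounded norm, each edge factor has operator norm $O(N^{-1/2})$ on $L^2(\bar\nu)$.

For $s\ge2$, averaging one argument given its index replaces $xx^T$ by a bounded matrix. This produces a shorter chain kernel with a spare factor $N^{-1/2}$. Hence $\|\bar h-\Pi\bar h\|_{L^2}\to0$.

Truncate each $\bar h$ at the level $\log(1/\Delta_n)$ before applying $\Pi$. As in (5), this changes $\sqrt NU$ by $o(1)$ in $L^2$.

*Moments.* Expand a mixed moment of the truncated statistics, and group its terms by the coincidences among their indices. Terms with an index occurring once vanish. Terms with an index occurring at least three times contribute $o(1)$, because $\sum_j|a_j|^3\le\sqrt{\Delta_n}$ and the kernels are logarithmically bounded.

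In the remaining terms every index occurs twice. We may drop the requirement that different pairs have different indices, at a cost of $\Delta_n$ times a power of $\log(1/\Delta_n)$. Each pairing then gives a product of second moments of multipliers times an integral against a power of $\bar\nu$.

Every variable of this integral belongs to exactly two kernels. By Finner's inequality with $m=2$, we may replace each kernel by $\bar h$ if $s\ge2$, and by $\Pi\bar h$ if $s=1$.

Suppose that two variables are joined by exactly one edge factor. Write each kernel of length one as a product of two functions bounded in $L^{4+\delta}$. Truncate all factors except the chosen edge at a fixed level. By Finner's inequality with $m=4$, the error tends to zero as this level grows, uniformly in $n$.

Now integrate the two chosen variables first. The other factors form a product of a bounded function of the first variable and a bounded function of the second. So the truncated integral is $O(N^{-1/2})$, and the original integral tends to zero.

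Only pairings in which every edge is doubled survive. Since each variable belongs to two kernels, two kernels sharing an edge must then share their entire paths, in the same or the reverse order. Kernels of length one must be paired with each other.

Thus the limiting moments are sums over pairings of the statistics of products of their covariances. These are the moments of a centered normal law, which proves the convergence. The two surviving orders give the variance formula. □
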